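# Bézout identities in closed form for the heated rod

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flat output of a rod of length $a+b$, insulated at its ends and heated at distance $a$ from one of them, comes from a Bézout identity $L_1(x)\cosh(ax)+L_2(x)\cosh(bx)=1$. We ask when the factors can be taken in *closed form*, that is, as entire quotients of finite sums $\sum p_j(x)e^{q_j(x)}$ with polynomials $p_j$ and $q_j$.

Assume that $b/a$ is not a quotient of two odd integers, so that some identity exists. We prove that there is one in closed form if and only if $b/a$ is algebraic. The least order of growth of a closed form identity is then the degree of $b/a$, and an identity of this order is computed from the minimal polynomial.

We also settle the existence of closed form identities for any number of functions $\cosh(a_jx)$ with $a_j\ne0$. There the parity condition of the rational case reappears as a 2-adic condition on the homogeneous relations between the $a_j$.

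## Introduction

### Bézout identities and incommensurable lengths

Ollivier [11] reduces the search for a flat output of a rod heated at an interior point to the identity
$$L_1(x)\cosh(ax)+L_2(x)\cosh(bx)=1 \tag{1}$$
between entire functions. The two hyperbolic cosines have a common zero exactly when $r=b/a$ is a quotient of two odd integers. In all other cases solutions exist, by Helmer's theorem [9]. For the remaining rational $r$, Ollivier computes a solution as a finite sum. For $r=\sqrt2$ he turns to rational approximations and obtains floating point Taylor coefficients.

Earlier work also separates rational from irrational ratios. For commensurate delays, the entire quotients of quasi-polynomials form a Bézout ring (Gluesing-Luerssen [5]). Woittennek and Mounier [14] use a similar ring for networks with rationally dependent lengths. The Bézout property fails for incommensurate delays [6]. For real irrational $r$, Hörmander's criterion [10] provides factors of exponential type under a Diophantine condition. See Petersen and Meisters [12], and Berenstein and Yger [2] for expressions as infinite series.

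We ask whether (1) can be solved by a finite formula when $r$ is irrational. For $r=\sqrt2$ it can:
$$\frac{1+\cos(4x^2/\pi)}{\cosh x}\cdot\cosh x\;-\;\frac{\cos(4x^2/\pi)}{\cosh(\sqrt2\,x)}\cdot\cosh(\sqrt2\,x)=1, \tag{2}$$
and both fractions are entire.

### Quotients of exponential polynomials

Ritt [13] proved that an entire quotient of two sums $\sum c_je^{\lambda_jz}$ is again such a sum. With exponents of higher degree, division produces new entire functions. The standard example, noted by Hayman, is $\sin(\pi z^2)/\sin(\pi z)$; see the survey [8, §3.4]. Our construction starts from this example.

To prove that no formula exists, one must know which denominators can occur. Yao [16] has recently described the common zeros of coprime exponential polynomials, using o-minimal point counting and Ax's theorem. Section 4 obtains weaker estimates with tools of the same kind, and we claim no novelty for it. Its proofs are included so that the paper rests on published results only.

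### Closed forms for the heated rod

We say that an entire function is in *closed form* if it is a quotient of two finite sums $\sum p_je^{q_j}$, with polynomials $p_j,q_j$ of any degree. Nested exponentials are not allowed.

Suppose that $r$ is not a quotient of two odd integers. We show that (1) has a closed form solution if and only if $r$ is algebraic, and that the least order of such a solution is the degree of $r$ (th. 3). We then give a necessary and sufficient condition for the existence of a closed form identity between any number of hyperbolic cosines (th. 4). To our knowledge, both statements are new.

### Plan of the paper

Section 1 recalls some facts on exponential polynomials. Section 2 states the results and relates them to the rod. The identities are constructed in section 3. Section 4 describes the denominators of closed forms, and section 5 deduces the impossibility statements. Examples are gathered in section 6.

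## 1. Closed forms

We write $e(w)=\exp(2\pi iw)$. Let $\mathcal P$ be the space of complex polynomials without constant term, and $\mathcal P_D$ the subspace of those of degree at most $D$. We use Borel's theorem [15, ch. 1] in the following form.

**(B)** *If $U_j\in\mathcal P$ and $\deg(U_i-U_j)\ge k\ge1$ for $i\ne j$, the $e(U_j)$ are linearly independent over the entire functions of order less than $k$.*

In particular, an exponential polynomial has a unique expression
$$\Phi=\sum_{Q\in\Sigma}p_Q(z)\,e(Q(z)),\qquad \Sigma\subset\mathcal P\text{ finite},\quad p_Q\in\mathbf C[z]\setminus\{0\}. \tag{3}$$
The elements of $\Sigma$ are its *phases*.

**Definition 1.** — *Let $\mathcal E_D$ be the ring of exponential polynomials with phases in $\mathcal P_D$. Let $\mathcal H_D$ be the ring of entire functions that are quotients of two elements of $\mathcal E_D$. The ring of closed forms is $\mathcal H=\bigcup_D\mathcal H_D$.*

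The ring $\mathcal H$ is stable under substitution of a nonconstant polynomial for $z$, and $\mathcal H_D$ is stable under rescaling of $z$. If $B\in\mathcal H_D$ has only simple zeros and $A\in\mathcal H_D$ vanishes at all of them, then $B$ divides $A$ in $\mathcal H_D$.

**Lemma 2.** — *The elements of $\mathcal H_D$ have order at most $D$. An element of $\mathcal H$ of order less than $D+1$ belongs to $\mathcal H_D$.*

*Proof.* — An entire quotient of two functions of order at most $D$ has order at most $D$. Let now $A=F/G$ have order less than $D+1$. Write $F=\sum F_U\,e(U)$ and $G=\sum G_U\,e(U)$, with distinct $U\in z^{D+1}\mathbf C[z]$ and $F_U,G_U\in\mathcal E_D$. By (B), $F_U=AG_U$ for all $U$, and some $G_U$ is nonzero. ∎

The *order* of a Bézout identity is the largest order of its factors.

## 2. The heated rod

### 2.1 Two lengths

**Theorem 3.** — *Let $a,b\in\mathbf C^*$ be such that $r=b/a$ is not a quotient of two odd integers. Equation (1) has a solution in $\mathcal H$ if and only if $r$ is algebraic. In that case, the least order of a solution in $\mathcal H$ is $[\mathbf Q(r):\mathbf Q]$.*

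For $a,b>0$, the rod is described in [11] by a module over the ring of real entire functions of $\partial_t$. Its generators are the end temperatures $\theta_0$ and $\theta_1$, subject to
$$\cosh(a\partial_t^{1/2})\,\theta_0=\cosh(b\partial_t^{1/2})\,\theta_1.$$
Averaging a solution of (1) under $L(x)\mapsto L(-x)$ and $L(x)\mapsto\overline{L(\bar x)}$ makes it even and real, and preserves $\mathcal H_D$. Then
$$\zeta=L_2(\partial_t^{1/2})\,\theta_0+L_1(\partial_t^{1/2})\,\theta_1$$
satisfies $\theta_0=\cosh(b\partial_t^{1/2})\zeta$ and $\theta_1=\cosh(a\partial_t^{1/2})\zeta$, so it is a flat output.

Conversely, any expression of this $\zeta$ in terms of $\theta_0$ and $\theta_1$ gives a solution of (1). Thus th. 3 tells when $\zeta$ has a closed form expression in the end temperatures. This is a statement about the module. We do not study the classes of time signals on which the operators converge.

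### 2.2 Several lengths

Let $a=(a_1,\dots,a_n)\in(\mathbf C^*)^n$. A *relation* is a homogeneous polynomial $f$ with rational coefficients such that $f(a)=0$. We denote by $\mathbf Z_2^\times$ the group of 2-adic units.

**Theorem 4.** — *The equation $\sum_jL_j(x)\cosh(a_jx)=1$ has a solution in $\mathcal H$ if and only if at least one of the following conditions holds:*

*i) the field $\mathbf Q(a_2/a_1,\dots,a_n/a_1)$ contains an irrational algebraic number;*

*ii) the relations have no common zero in $(\mathbf Z_2^\times)^n$.*

For two coprime integers, ii) says that they are not both odd, which is the condition of [11].

From now on we put $x=i\pi z/2$. Then $\cosh(a_jx)=\cos(\pi a_jz/2)$, which differs by a unit of $\mathcal E_1$ from
$$C_j=e(a_jz/2)+1 .$$
After rescaling $z$, we may assume $a_1=1$.

## 3. Computing the identities

### 3.1 Description of the algorithm

If $r$ is rational, we may take $a$ odd and $b$ even, up to rescaling and exchanging them. The function $(-1)^{b/2}\cosh(abx)$ equals $1$ at the zeros of $\cosh(ax)$ and $0$ at those of $\cosh(bx)$. So
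$$L_1=\frac{1-(-1)^{b/2}\cosh(abx)}{\cosh(ax)},\qquad L_2=\frac{(-1)^{b/2}\cosh(abx)}{\cosh(bx)}$$
is a solution in $\mathcal H_1$.

Let now $r$ be algebraic of degree $d\ge2$. The polynomials $(X+j)^d$, $0\le j\le d$, form a basis of the rational polynomials of degree at most $d$. So some nonzero integer multiple $f$ of the minimal polynomial of $r$ can be written
$$f(X)=\sum_{j=0}^d c_j(X+j)^d,\qquad c_j\in\mathbf Z. \tag{4}$$
We put
$$\ell_j=(r+j)z,\qquad w_j=e(\ell_j)-1,\qquad u_j=e(c_j\ell_j^{\,d}),$$
and
$$E=\sum_{j}\frac{u_j-1-d\,c_j\ell_j^{\,d-1}w_j}{w_j^2}\;+\;\sum_{i<j}u_0\cdots u_{i-1}\,\frac{u_i-1}{w_i}\,\frac{u_j-1}{w_j}. \tag{5}$$

**Proposition 5.** — *The function $E$ belongs to $\mathcal H_d$, and*
$$(e(rz)-1)\,E(z)=-f'(r)\,z^{d-1}\qquad\text{for all }z\in\mathbf Z. \tag{6}$$
*Consequently $z^{d-1}$ belongs to the ideal of $\mathcal H_d$ generated by $e(z)-1$ and $e(rz)-1$.*

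*Proof.* — The zeros of $w_j$ are simple, and they are the points where $\ell_j\in\mathbf Z$. For $c\in\mathbf Z$, the function $e(c\ell^d)-1$ vanishes at every integer $\ell$. The function
$$e(c\ell^d)-1-dc\,\ell^{d-1}(e(\ell)-1)$$
vanishes there together with its derivative. So all the fractions in (5) are entire.

By (4), $u_0\cdots u_d=e(f(r)z^d)=1$. Telescoping twice gives
$$0=u_0\cdots u_d-1=\sum_j(u_j-1)+\sum_{i<j}u_0\cdots u_{i-1}(u_i-1)(u_j-1).$$
At an integer $z$, all the $w_j$ take the same value $w=e(rz)-1$. Therefore
$$w^2E(z)=-w\sum_j d\,c_j\ell_j^{\,d-1}=-w\,f'(r)\,z^{d-1}.$$
If $z\ne0$, then $w\neq0$ because $r$ is irrational, and (6) follows. At $z=0$ both sides of (6) vanish.

Thus $e(z)-1$ divides $f'(r)z^{d-1}+(e(rz)-1)E$ in $\mathcal H_d$. Since $f'(r)\ne0$, the last assertion follows. ∎

*Remark 6.* — Let $r$ be real. On the real axis, the numerators of the first sum in (5) have second derivative $O(|z|^{2d-2})$, and $u_j'=O(|z|^{d-1})$. Hence $E=O(|z|^{2d-2})$ there. Then (6) gives $|e(rq)-1|\ge c\,|q|^{1-d}$ for some $c>0$ and all nonzero integers $q$. This is Liouville's inequality, of which prop. 5 is a functional form.

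**Algorithm 7.** —

**Input.** An algebraic number $r$ of degree $d\ge2$ and its minimal polynomial.

**Output.** $A_1,A_2\in\mathcal H_d$ such that $A_1\cos(\pi z/2)+A_2\cos(\pi rz/2)=1$.

**Step 1.** Find the integers $c_j$ of (4), by solving a linear system of size $d+1$.

**Step 2.** Form $E$ by (5).

**Step 3.** Return
$$A_2=-\frac{4i\,e^{\pi irz}\sin(\pi rz/2)\,\sin^{2d}(\pi z/2)}{f'(r)\,z^{d-1}}\,E(z),\qquad A_1=\frac{1-A_2\cos(\pi rz/2)}{\cos(\pi z/2)} .$$

The function $A_2$ is entire. Since $e(rz)-1=4ie^{\pi irz}\sin(\pi rz/2)\cos(\pi rz/2)$, equation (6) shows that $A_2\cos(\pi rz/2)=1$ at the odd integers. So $A_1$ is entire too. This proves the existence part of th. 3, with order at most $d$.

### 3.2 Sufficiency in theorem 4

Suppose that the $C_j$ lie in a maximal ideal $\mathfrak m$ of $\mathcal H$. We show that i) and ii) both fail. Congruences between functions are taken modulo $\mathfrak m$, and $\mathcal H/\mathfrak m$ is a field containing $\mathbf C$.

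Let $N$ be a power of $2$, possibly $1$. As $e(a_jz)\equiv1$, there is an integer $\nu_j^{(N)}$, unique modulo $N$, such that
$$e(a_jz/N)\equiv e(\nu_j^{(N)}/N).$$
These classes are compatible as $N$ varies, and $\nu_j^{(2)}$ is odd. They define a point $\nu\in(\mathbf Z_2^\times)^n$.

Let $\lambda$ be a linear form with integer coefficients, and let $k\ge1$. The first of the two functions
$$e\big(\lambda(a)z/N\big)-e\big(\lambda(\nu^{(N)})/N\big),\qquad e\big(\lambda(a)^kz^k/N\big)-e\big(\lambda(\nu^{(N)})^k/N\big)$$
lies in $\mathfrak m$. If $\lambda(a)\ne0$, its zeros are simple and the second function vanishes at them. If $\lambda(a)=0$, the first is a constant, hence zero, and then the second is zero too. In both cases the second function lies in $\mathfrak m$. Therefore
$$e\big(P(a)z^k/N\big)\equiv e\big(P(\nu^{(N)})/N\big) \tag{7}$$
whenever $P$ is an integer combination of $k$-th powers of such linear forms. Every rational form of degree $k$ has a nonzero integer multiple of this kind.

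Apply (7) to such a multiple $P$ of a relation. It gives $N\mid P(\nu^{(N)})$ for all $N$, so $P(\nu)=0$. Thus ii) fails.

Suppose that i) holds, and let $r$ be an element of the field that is algebraic of degree $d\ge2$. Write $r=P_1(a)/P_2(a)$, with forms of the same degree $k\geq1$ to which (7) applies. Put $g=P_2(a)z^k$. With $N=1$ we get $e(g)\equiv e(rg)\equiv1$.

Substituting $g$ for $z$ in prop. 5 gives $g^{d-1}\in\mathfrak m$, so $z\in\mathfrak m$. But $z$ divides $C_1-2$ in $\mathcal H$, so $2\in\mathfrak m$, a contradiction. ∎

## 4. Denominators of closed forms

### 4.1 Two counting lemmas

The first lemma is Dörge's argument [3], from his proof of Hilbert's irreducibility theorem.

**Lemma 8.** — *Let $g,h\in\mathbf C[z]$, with $k=\deg g\ge1$. There are $C>0$ and $\delta\in(0,1)$ such that, for all $R\ge1$ and all $\alpha,\beta\in\mathbf C$ with $h-\beta\notin\mathbf Q[g-\alpha]$,*
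$$\#\{z:\ |z|\le R,\ g(z)\in\alpha+\mathbf Z,\ h(z)\in\beta+\mathbf Z\}\le CR^{k-\delta}.$$

*Proof.* — If $h=H(g)$ for a polynomial $H$, then $H(\alpha+T)-\beta$ has a non-rational coefficient. By interpolation, it takes integer values at no more than $\deg H$ integers, and the count is bounded.

Otherwise, the Puiseux series at infinity of $\phi=h\circ g^{-1}$ is not a polynomial. Put $p=\deg h+1$ and $\delta=1/(2p(p+1))$. On every branch, $\phi^{(p)}(w)\sim cw^{-\eta}$, with $c\ne0$ and $\eta\ge1$. We may assume that $R$ is large.

The points with $|g(z)|\le R^{1/2}$ contribute $O(R^{1/2})$. For the others, $w=g(z)$ lies in the part of the line $\alpha+\mathbf R$ where $R^{1/2}\le|w|=O(R^k)$. Cut this part into $O(R^{k-\delta})$ segments of length at most $R^\delta$. On each segment and each of the $k$ branches, $\phi^{(p)}=c'(1+o(1))$ uniformly, with a constant $c'\ne0$ of size $O(R^{-1/2})$.

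Suppose that a branch takes values in $\beta+\mathbf Z$ at $p+1$ points of $\alpha+\mathbf Z$ in one segment. Its divided difference at these points is a rational number with denominator at most $R^{\delta p(p+1)/2}=R^{1/4}$. By the Hermite–Genocchi formula it is also an average of $\phi^{(p)}/p!$ over the segment. So it is nonzero and $O(R^{-1/2})$, which is impossible. Each segment therefore accounts for at most $kp$ points. ∎

We now need two published theorems. "Definable" refers to the o-minimal structure $\mathbf R_{\mathrm{an},\exp}$, in which definable functions of one variable are piecewise analytic [4].

**(Ax)** [1, th. 3]. *Let $w_1,\dots,w_m$, $m\geq 1$, be analytic functions on an interval, linearly independent over $\mathbf Q$ modulo constants. Then the $w_j$ and the $e(w_j)$ generate a field of transcendence degree at least $m+1$ over $\mathbf C$.*

It follows that the exponentials of algebraic functions with nonconstant differences are linearly independent over the algebraic functions.

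**(HP)** [7, cor. 7.2]. *Let $Y\subset\mathbf R^m\times\mathbf R^{m'}$ be definable and let $\varepsilon>0$. There is a constant $C$ with the following property. Suppose that, for some $H\ge1$, the points of $Y$ with first component in $\mathbf Z^m\cap[-H,H]^m$ have more than $CH^\varepsilon$ distinct second components. Then $Y$ contains a continuous definable path whose first component is semialgebraic and whose second component is not constant.*

Call an arc in $Y$ *admissible* if it is real analytic and its first component $v$ is a semialgebraic function of the parameter. We use (HP) as follows. If a definable map $\varphi$ on $Y$ is constant on every admissible arc, then it takes $O(H^\varepsilon)$ values at the points with $v\in\mathbf Z^m\cap[-H,H]^m$. To see this, apply (HP) to the image of $(v,\varphi)$, lift the path to $Y$ by definable choice, and cut it into analytic pieces.

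Let $\Gamma\subset\mathcal P$ be a finitely generated group, with basis $Q_1,\dots,Q_m$. The exponential polynomials with phases in $\Gamma$ form a factorial ring
$$\mathcal R\simeq\mathbf C[z,y_1^{\pm1},\dots,y_m^{\pm1}],\qquad y_j=e(Q_j).$$
We write $y^Q$ for the monomial corresponding to $e(Q)$.

Let $\Phi\in\mathcal R$ be nonzero, written as in (3). A *cancellation* of $\Phi$ is a pair $(M,\lambda)$ such that:

- $M$ is a group generated by some differences of phases of $\Phi$;
- $\lambda:M\to\mathbf C^*$ is a character;
- $\Phi$ lies in the ideal of $\mathcal R$ generated by the $e(Q)-\lambda(Q)$, $Q\in M$.

Its *locus* is the set of $z$ such that $e(Q(z))=\lambda(Q)$ for all $Q\in M$. Only finitely many groups $M$ can occur, and they are nonzero.

**Lemma 9.** — *Let $\Phi\ne0$ and $\Psi$ be coprime in $\mathcal R$, and let $\varepsilon>0$. Their common zeros in $|z|\le R$ are covered by $O(R^\varepsilon)$ points and the loci of $O(R^\varepsilon)$ cancellations of $\Phi$.*

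*Proof.* — We may assume $m\geq1$. The equations $\Phi=\Psi=0$ define an algebraic set $W\subset\mathbf C\times(\mathbf C^*)^m$ of dimension at most $m-1$. Let $Y$ be the definable set of $(v,z,w)\in\mathbf R^m\times\mathbf C\times\mathbf C^m$ such that
$$0\le\operatorname{Re}w_j<1,\qquad Q_j(z)=v_j+w_j,\qquad (z,y)\in W,\quad\text{where }y_j=e(w_j).$$
A common zero with $|z|\le R$ gives a point of $Y$ for which $v\in\mathbf Z^m$ is polynomially bounded in $R$.

Consider an admissible arc. Along it, the field generated by $w$ and $y$ lies in $\mathbf C(v,z,y)$, whose transcendence degree is at most $1+(m-1)$. By (Ax), a nontrivial integer combination of the $w_j$ is constant. The same combination of the $Q_j$ is a nonconstant polynomial. Hence $z$, and then every $w_j$, is an algebraic function of the parameter.

Say that $Q,Q'\in\Sigma$ are in the same *class* if $y^{Q-Q'}$ is constant on the arc. Monomials $y^Q$ from distinct classes are then linearly independent over the algebraic functions.

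For $I\subset\Sigma$, put $\Phi_I(X,y)=\sum_{Q\in I}p_Q(X)y^Q$, regarded as a polynomial in an indeterminate $X$. We cover $Y$ by finitely many definable sets, of two kinds.

a) Let $Y_0$ be the set where $\Phi_\Sigma(X,y)$ is not the zero polynomial. On an admissible arc in $Y_0$, each class $J$ satisfies $\Phi_J(X,y)=y^{Q_J}\phi_J(X)$, with a fixed $Q_J\in J$ and a fixed polynomial $\phi_J$. The equation $\Phi_\Sigma(z,y)=0$ and linear independence give $\phi_J(z)=0$ for all $J$. Some $\phi_J$ is nonzero, so $z$ is constant. By (HP), $Y_0$ accounts for $O(R^\varepsilon)$ zeros.

b) For a partition $\Pi$ of $\Sigma$, let $Y_\Pi$ be the set where every $I\in\Pi$ is a minimal nonempty set with $\Phi_I(X,y)=0$. These sets cover $Y\setminus Y_0$. On an admissible arc in $Y_\Pi$, linear independence gives $\Phi_{I\cap J}(X,y)=0$ for every class $J$. By minimality, each $I\in\Pi$ lies in a single class.

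Let $M$ be generated by the differences of phases lying in a same part of $\Pi$. The character $\lambda:Q\mapsto y^Q$ of $M$ is thus constant on admissible arcs. By (HP), it takes $O(R^\varepsilon)$ values at the zeros accounted for by $Y_\Pi$. The equations $\Phi_I(X,y)=0$ show that each such $(M,\lambda)$ is a cancellation, and its locus contains the corresponding zeros. ∎

### 4.2 Consequences

**Proposition 10.** — *Every $A\in\mathcal H_D$ can be written $F/G$, with $F\in\mathcal E_D$ and $G$ a finite product*
$$G=q(z)\prod_j\big(e(Q_j)-c_j\big),\qquad q\in\mathbf C[z]\setminus\{0\},\quad Q_j\in\mathcal P_D\setminus\{0\},\quad c_j\in\mathbf C^*.$$

*Proof.* — Write $A=F/G$ in lowest terms in a ring $\mathcal R$ with $\Gamma\subset\mathcal P_D$. Let $\Phi$ be an irreducible factor of $G$. It is coprime to $F$, and all its zeros are zeros of $F$.

If $\Phi$ has a single phase, it is a unit times a polynomial. If it has a cancellation with $M=\mathbf ZQ$, it is a unit times $e(Q)-\lambda(Q)$. Suppose that neither case holds. Multiplying by a unit, we may assume that $0$ is a phase of $\Phi$. Let $k\ge1$ be the largest degree of a phase.

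Each group $M$ that occurs in a cancellation contains two $\mathbf Q$-independent elements $g,h$, with $\deg h\le\deg g\le k$. A relation $h-\beta\in\mathbf Q[g-\alpha]$ would force $h\in\mathbf Qg$, so lemma 8 applies to every locus. With lemma 9, $\Phi$ has $O(R^{k-\delta/2})$ distinct zeros in $|z|\le R$, for some $\delta>0$.

The multiplicities are bounded. Indeed, a zero of multiplicity at least $\#\Sigma$ annuls the Wronskian of the terms of $\Phi$, which is a nonzero polynomial times an exponential.

By Hadamard's theorem, $\Phi=\Theta\,e(c_0z^k)$, with $\Theta$ entire of order less than $k$. But we also have $\Phi=\sum_c\Phi_c\,e(cz^k)$, with at least two nonzero coefficients $\Phi_c\in\mathcal E_{k-1}$. This contradicts (B). ∎

**Proposition 11.** — *Let $g\in\mathcal P\setminus\{0\}$, $\alpha\in\mathbf Q$, and let $N$ be a positive integer. Let $\Phi$ be an exponential polynomial whose phases are pairwise distinct modulo $\mathbf Q[g]$. If $\Phi$ vanishes on $S=g^{-1}(\alpha+N\mathbf Z)$, then $\Phi=0$.*

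*Proof.* — Dividing $g$ and $\alpha$ by $N$, we may assume $N=1$. Suppose $\Phi\ne0$, and let $\Gamma$ be generated by $g$ and the phases of $\Phi$.

The irreducible factors of $\Psi=e(g)-e(\alpha)$ have the form $e(g_1)-c$, with $g_1\in\mathbf Qg$. Modulo such a factor, the exponentials occurring in $\Phi$ remain independent over $\mathbf C[z]$. So $\Phi$ and $\Psi$ are coprime, and their set of common zeros is $S$.

The group of any cancellation contains a difference $h$ of two distinct phases. We have $h\notin\mathbf Q[g]$ and $h(0)=g(0)=0$. Hence $h-\beta\notin\mathbf Q[g]=\mathbf Q[g-\alpha]$ for every $\beta$.

By lemmas 8 and 9, $S$ has $O(R^{k-\delta/2})$ points in $|z|\le R$, where $k=\deg g$. This is false, since the number of these points is of order $R^k$. ∎

## 5. The obstruction

### 5.1 Twisting the exponentials

*Remark 12.* — A standard Galois argument suggests the method. Let $r$ be irrational, and suppose that the factors in (1) satisfy linear differential equations over $\mathbf C(z)$. Some element of the differential Galois group multiplies $e(z/2)$ and $e(rz/2)$ by any prescribed nonzero constants. It keeps the factors holomorphic at an ordinary point $z_0$. Choosing the constants so that both cosines vanish at $z_0$ gives $0=1$.

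For closed forms, such a twist may create poles, as (2) shows it must. We need a twist that respects all the divisibilities of the type $\sin\pi g\mid\sin\pi g^2$.

Let $\mathcal O$ be the ring of germs of holomorphic functions of $\xi$ at $0\in\mathbf C^m$, where $m\ge0$. For $P(z,\xi)\in\mathcal O[z]$, put $P^0(z)=P(z,0)$. Degrees are taken in $z$, and $\mathrm d$ is the differential in $(z,\xi)$.

**Proposition 13.** — *Let $D\ge1$. Let $\mathcal A\subset z\,\mathcal O[z]$ be a $\mathbf Q$-vector space closed under products, and let $\omega:\mathcal A\to\mathbf Q_2$ be $\mathbf Q$-linear and multiplicative. Assume the following.*

*a) If $P\in\mathcal A$ is nonzero of degree at most $D$, then $P^0$ is nonzero and has the same degree.*

*b) If $P_1,\dots,P_\mu\in\mathcal A$ are nonzero and all the $\mathrm dP_i\wedge\mathrm dP_j$ vanish, then they all lie in $\mathbf Q[g]$ for some $g\in\mathcal A$.*

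*c) For $1\le j\le n$, there is $X_j\in\mathcal A$ of degree $1$ with $X_j^0=a_jz$ and $\omega(X_j)\in\mathbf Z_2^\times$.*

*Then $C_1,\dots,C_n$ do not generate the unit ideal of $\mathcal H_D$.*

*Proof.* — **Step 1: a character.** For $\gamma\in\mathbf Q_2$, put $\psi(\gamma)=e(\gamma')$, where $\gamma'\in\mathbf Z[1/2]$ and $\gamma-\gamma'\in\mathbf Z_2$. This is an additive character. Let $\chi=\psi\circ\omega$. By c), $\chi(X_j/2)=-1$.

Given $g\in\mathcal A$ and finitely many $K\in T\mathbf Q[T]$, we claim that there are $\alpha\in\mathbf Q$ and an integer $N\ge1$ such that
$$e(K(v))=\chi(K(g))\qquad\text{for all these $K$ and all }v\in\alpha+N\mathbf Z. \tag{8}$$
Choose an odd integer $l$ such that all the $K(lT)$ have coefficients in $\mathbf Z[1/2]$. The set $l\,\mathbf Z[1/2]$ is dense in $\mathbf Q_2$. Take $\alpha$ in it, so close to $\omega(g)$ that $K(\alpha)-K(\omega(g))\in\mathbf Z_2$ for all $K$. As $K(\alpha)\in\mathbf Z[1/2]$, (8) holds for $v=\alpha$. It remains to take for $N$ a common denominator of the coefficients of the $K(\alpha+T)$.

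**Step 2: the twist.** Let $\Lambda$ be the space of elements of $\mathcal A$ of degree at most $D$. By a), $P\mapsto P^0$ embeds $\Lambda$ in $\mathcal P_D$. Choose a complement $\Lambda'$ of the image, over $\mathbf Q$. Every $Q\in\mathcal P_D$ is then uniquely $P^0+Q'$, with $P\in\Lambda$ and $Q'\in\Lambda'$.

Suppose that $\sum_j(F_j/G_j)C_j=1$, with entire quotients $F_j/G_j$ written as in prop. 10. Choose $z_0\in\mathbf C$ where the polynomial factors of the $G_j$ do not vanish. Require also, for every binomial factor $e(Q)-c$ of a $G_j$, with $Q=P^0+Q'$, that
$$\frac{dQ}{dz}(z_0)\ne0,\qquad\text{and}\qquad \chi(P)\,e(Q'(z_0))\ne c\quad\text{if }Q'\ne0 .$$
These conditions exclude only countably many points.

Let $\mathcal O'$ be the factorial ring of holomorphic germs in $(z,s,\xi)$ at the point $o=(z_0,z_0,0)$. Define a $\mathbf C[z]$-algebra homomorphism $\sigma:\mathcal E_D\to\mathcal O'$ by
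$$\sigma\big(e(P^0+Q')\big)=\chi(P)\;e\big(P^0(z)-P(s,\xi)+Q'(z)\big).$$
It multiplies each $e(Q)$ by a factor independent of $z$, so it commutes with $\partial_z$.

Fix one pair $(F,G)=(F_j,G_j)$. In the next two steps we show that $\sigma G$ divides $\sigma F$ in $\mathcal O'$.

**Step 3: the denominator.** By the choice of $z_0$, the only factors of $G$ whose image vanishes at $o$ have the form $e(P^0)-\chi(P)$, with $P\in\Lambda\setminus\{0\}$. The image of such a factor is
$$\chi(P)\big(e(P^0(z)-P(s,\xi))-1\big).$$
This is a unit times $z-\tau_P(s,\xi)$, where the germ $\tau_P$ is defined by
$$P^0(\tau_P(s,\xi))=P(s,\xi),\qquad \tau_P(z_0,0)=z_0 .$$

Distinct germs $\tau$ give non-associate primes $z-\tau$. Fix one of them, and let $P_1,\dots,P_\mu$ correspond to the factors with $\tau_P=\tau$, counted with repetitions. It is enough to show that $(z-\tau)^\mu$ divides $\sigma F$.

Each $P_i(s,\xi)$ is a function of $\tau$, so $\mathrm dP_i\wedge\mathrm dP_j=0$. By b), $P_i=H_i(g)$, with $g\in\mathcal A$ and $H_i\in T\mathbf Q[T]$. Comparing degrees shows that $g\in\Lambda$.

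The germs $g^0(\tau(s,\xi))$ and $g(s,\xi)$ have the same image under $H_1$, and both take the value $g^0(z_0)$ at $(z_0,0)$. The polynomial $H_1$ is injective near this value, because the derivative of $P_1^0$ does not vanish at $z_0$. Hence
$$g^0(\tau(s,\xi))=g(s,\xi). \tag{9}$$

**Step 4: the numerator.** Let $\Phi$ be a derivative of $F$ of order less than $\mu$, possibly $F$ itself. We must show that $\sigma\Phi$ vanishes on $z=\tau$. Group its phases modulo $\mathbf Q[g^0]$:
$$\Phi=\sum_\kappa e(U_\kappa)\sum_\iota p_{\kappa\iota}(z)\,e\big(K_{\kappa\iota}(g^0)\big).$$
Here the $U_\kappa\in\mathcal P_D$ are distinct modulo $\mathbf Q[g^0]$, and $K_{\kappa\iota}\in T\mathbf Q[T]$. The polynomial $K_{\kappa\iota}(g^0)$ has degree at most $D$, and $\deg g=\deg g^0$ by a). So $K_{\kappa\iota}(g)\in\Lambda$.

Apply (8) to the $H_i$ and the $K_{\kappa\iota}$, and let $S=(g^0)^{-1}(\alpha+N\mathbf Z)$. All the $\mu$ factors $e(P_i^0)-\chi(P_i)$ vanish on $S$. Since $F/G$ is entire, $F$ vanishes on $S$ to order at least $\mu$, so $\Phi$ vanishes on $S$.

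By (8) again, $\Phi$ agrees on $S$ with $\sum_\kappa q_\kappa\,e(U_\kappa)$, where
$$q_\kappa=\sum_\iota \chi\big(K_{\kappa\iota}(g)\big)\,p_{\kappa\iota}\in\mathbf C[z].$$
By prop. 11, all the $q_\kappa$ are zero.

On $z=\tau$, equation (9) gives $\sigma\big(e(K_{\kappa\iota}(g^0))\big)=\chi(K_{\kappa\iota}(g))$. So on $z=\tau$ we have
$$\sigma\Phi=\sum_\kappa\sigma(e(U_\kappa))\,q_\kappa(\tau)=0,$$
as required.

**Step 5: conclusion.** By step 3, the germs $\sigma G_j$ are nonzero. Clear denominators in the Bézout identity, apply $\sigma$, and divide again. We get
$$\sum_j\frac{\sigma F_j}{\sigma G_j}\,\sigma C_j=1,$$
where the fractions are holomorphic at $o$. But $\sigma C_j$ takes the value $\chi(X_j/2)+1=0$ at $o$. This is a contradiction. ∎

### 5.2 End of the proofs

Condition b) will come from a classical variant of Lüroth's theorem; compare [16, lemma 3.4].

**Lemma 14.** — *Let $\mathbf K$ be a field of characteristic $0$ in which $\mathbf Q$ is algebraically closed. Let $P_1,\dots,P_\mu\in z\mathbf K[z]$ be nonzero and pairwise algebraically dependent over $\mathbf Q$. Then $P_i=H_i(g)$, where $g\in z\mathbf K[z]$, $H_i\in T\mathbf Q[T]$ and $\mathbf Q(H_1,\dots,H_\mu)=\mathbf Q(T)$.*

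*Proof.* — Let $B$ be the integral closure of $\mathbf Q[P_1,\dots,P_\mu]$ in its field of fractions. It is the ring of a smooth affine curve over $\mathbf Q$. The curve is geometrically irreducible, because $\mathbf Q$ is algebraically closed in $\mathbf K(z)$.

As $\mathbf K[z]$ is integrally closed, it contains $B$. So there is a nonconstant morphism from the affine line to the curve, over $\overline{\mathbf K}$. The curve thus has genus $0$ and a single geometric point at infinity, which must be rational. Hence $B=\mathbf Q[g]$ and $P_i=H_i(g)$.

The element $g(0)\in\mathbf K$ is a root of $H_1$, so it is rational, and we subtract it from $g$. ∎

Note that $g$ is integral over $\mathbf Q[P_1]$.

*End of the proof of theorem 3.* — There is no solution in $\mathcal H_0=\mathbf C[z]$, by the uniqueness of (3). In view of lemma 2 and section 3.1, it remains to exclude solutions in $\mathcal H_D$ when $1\le D<[\mathbf Q(r):\mathbf Q]\le\infty$.

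Take $m=1$, $X_1=z$ and $X_2=(r+\xi)z$. These two elements are algebraically independent. Let $\mathcal A$ consist of the rational polynomials in $X_1,X_2$ without constant term, and let $\omega$ be evaluation at $X_1=X_2=1$. Condition c) is clear.

The leading coefficient of a nonzero element of degree at most $D$ is a nonzero rational polynomial of degree at most $D$ in $r+\xi$. It does not vanish at $\xi=0$, which gives a).

Elements as in b) are pairwise algebraically dependent, by the Jacobian criterion. Apply lemma 14 with $\mathbf K=\mathbf Q(r+\xi)$. The resulting $g$ lies in $\mathbf Q(X_1,X_2)$ and is integral over $\mathbf Q[X_1,X_2]$. It has no constant term, so $g\in\mathcal A$. Prop. 13 concludes the proof. ∎

*End of the proof of theorem 4.* — Suppose that i) and ii) both fail, with $a_1=1$. Then $\mathbf Q$ is algebraically closed in $\mathbf K=\mathbf Q(a_2,\dots,a_n)$. The relations have a common zero $\nu\in(\mathbf Z_2^\times)^n$, and by homogeneity we may take $\nu_1=1$.

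So $a_j\mapsto\nu_j$ defines a homomorphism $\mathbf Q[a_2,\dots,a_n]\to\mathbf Q_2$. By Chevalley's extension theorem, it extends to a homomorphism $\rho:V\to\overline{\mathbf Q}_2$, where $V$ is a valuation ring of $\mathbf K$. Letting $\rho$ act on coefficients, put
$$\mathcal A=\{P\in zV[z]:\ \rho(P)\in\mathbf Q_2[z]\},\qquad \omega(P)=\rho(P)(1).$$

We embed $\mathbf K$ in $\mathcal O$ as follows. Choose a transcendence basis $\eta_1,\dots,\eta_m$ of $\mathbf K$, and send $\eta_i$ to $\eta_i+\xi_i$. Extend this map to a primitive element by the implicit function theorem. Each $c\in\mathbf K$ becomes a germ with value $c$ at $\xi=0$. Hence a) holds for every $D$, and c) holds with $X_j$ the image of $a_jz$.

Let $P_1,\dots,P_\mu$ be as in b). They are pairwise algebraically dependent, by the Jacobian criterion in $\mathbf K(z)$. Take $g$ and the $H_i$ from lemma 14. As $V[z]$ is integrally closed, $g\in zV[z]$.

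If $\rho(g)=0$, then $g\in\mathcal A$. Otherwise $\rho(g)$ is nonconstant, and it may be substituted for $T$ in a rational expression of $T$ in terms of the $H_i$. This gives
$$\rho(g)\in\mathbf Q\big(\rho(P_1),\dots,\rho(P_\mu)\big)\subset\mathbf Q_2(z),$$
so again $g\in\mathcal A$. Thus b) holds, and prop. 13 excludes solutions in every $\mathcal H_D$. ∎

## 6. Examples

*Example 15.* — Let us check (2). We have $\cos(4x^2/\pi)=\cos(\pi z^2)$. This equals $-1$ when $z$ is an odd integer, and $0$ when $\sqrt2\,z$ is an odd integer. So both fractions are entire. The flat output of the rod of length $1+\sqrt2$ studied numerically in [11] is therefore
$$\zeta=\frac{1+\cos(4\partial_t/\pi)}{\cosh\big(\partial_t^{1/2}\big)}\,\theta_1-\frac{\cos(4\partial_t/\pi)}{\cosh\big((2\partial_t)^{1/2}\big)}\,\theta_0 .$$

*Example 16.* — For the golden ratio and for $\sqrt[3]2$, step 1 of algorithm 7 gives
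$$4(X^2-X-1)=5X^2-(X+2)^2,$$
$$3(X^3-2)=4X^3-3(X+1)^3+3(X+2)^3-(X+3)^3 .$$
The resulting identities have orders $2$ and $3$, which no closed form identity can improve. For $r=\pi$ there is no closed form identity of any order.

*Example 17.* — Let $a_1,a_2,a_3$ be the sides of a right triangle, with $a_3^2=a_1^2+a_2^2$. Put $v_j=e(a_j^2z^2/2)$. Then $\cos(\pi a_jz/2)$ divides $v_j+1$ in $\mathcal H$, and $v_3=v_1v_2$. So
$$(v_3+1)-v_2(v_1+1)+(v_2+1)=2$$
gives a Bézout identity. This applies to the lengths $1,\pi,\sqrt{1+\pi^2}$, although by th. 3 no two of them admit a closed form identity.

The lengths $1,\pi,\sqrt{1+8\pi^2}$ admit no closed form identity at all. They generate the function field of a smooth conic, so i) fails. Their relations are the multiples of $X_3^2-X_1^2-8X_2^2$, which vanishes at $(1,1,3)$, so ii) fails.

*Example 18.* — Th. 3 does not extend to nested exponentials. Let $\epsilon_1=2+\sqrt3$, $\epsilon_2=3+2\sqrt2$ and $r=\log\epsilon_1/\log\epsilon_2$. This ratio is irrational, hence transcendental by the Gelfond–Schneider theorem.

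Put $K(z)=\epsilon_1^z+\epsilon_1^{-z}=\epsilon_2^{rz}+\epsilon_2^{-rz}$. The linear recurrences attached to the two units show that $K\in4\mathbf Z$ when $z$ is an odd integer, and $K\in2+4\mathbf Z$ when $rz$ is an integer. So
$$\frac{\sin^2(\pi K/4)}{\cos(\pi z/2)}\qquad\text{and}\qquad\frac{\cos^2(\pi K/4)}{\cos(\pi rz/2)}$$
are entire Bézout factors, of infinite order.

## Conclusion

Once the quotients of two odd integers are set aside, entire quotients of exponential polynomials solve (1) exactly for the algebraic ratios. The rational case is the case of degree one. The degree of the ratio is the least order of such a solution, so for an irrational ratio no solution of exponential type belongs to this class.

Example 18 shows that one more level of exponentials brings in some transcendental ratios. We do not know which ratios admit elementary factors of arbitrary depth, nor whether some irrational ratio admits no differentially algebraic entire factors.
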